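# Sharp Limits for Robust Flow Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Kumar, Panigrahi, and Wang recently gave an O(µ)-competitive algorithm for total flow time on a single machine, when job sizes are predicted with distortion at most µ. How far can this guarantee be improved?

We show that for every µ > 1, randomized algorithms have competitive ratio at least ⌈µ⌉, and deterministic algorithms at least ⌈µ⌉ + 1. The first bound is tight up to an *additive* constant. We give a randomized (µ + O(1))-competitive algorithm that needs to know the overestimation factor, but not the underestimation factor. The second bound is exact in the semi-clairvoyant model, and also for arbitrary predictions of known distortion 1 < µ ≤ √2, where the optimal deterministic ratio is 3. Finally, we show that the knapsack-cover LP of Gupta et al. for unweighted flow time has integrality gap exactly 2.

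## 1 Introduction.

Jobs arrive over time at a single machine that may preempt them, and we want to minimize the total time they spend in the system. If each job j reveals its size p_j on arrival, the Shortest Remaining Processing Time (SRPT) rule is optimal [16]. In the robust model of Azar, Leonardi, and Touitou [1, 2], the job reveals only an estimate p̂_j with

p̂_j/µ₁ ≤ p_j ≤ µ₂ p̂_j.

The product µ := µ₁µ₂ is the *distortion*.

For known µ, the work [1] gave a 2⌈µ²⌉-competitive algorithm and a deterministic lower bound of 2. The follow-up [2] gave an O(µ log µ)-competitive algorithm that does not know the distortion, and an Ω(µ) lower bound for randomized algorithms. Gupta, Kumar, Panigrahi, and Wang [12] then removed the logarithm with their algorithm Balance, whose analysis gives a ratio of about 168µ.

These results determine the order of growth, but not the price of a given prediction error. Even for estimates accurate to one percent, the best deterministic ratio was only known to lie between 2 and 4. Is a constant-factor loss on top of µ inherent?

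### 1.1 Our Results and Techniques.

We begin with two lower bounds. They hold even in the *semi-clairvoyant model with base µ* [5, 6], where each estimate is an integer power of µ and p̂_j ≤ p_j < µp̂_j.

**Theorem 1.1 (Lower Bounds).** *For every µ > 1, every randomized algorithm has competitive ratio at least ⌈µ⌉, and every deterministic algorithm has competitive ratio at least ⌈µ⌉ + 1. This holds even in the semi-clairvoyant model with known base µ.*

Our main technical result shows that the randomized bound is correct up to an additive constant, for arbitrary estimates.

**Theorem 1.2 (Tightness for Randomized Algorithms).** *There are an absolute constant C and a randomized algorithm that, given µ₁ but not µ₂, is (µ + C)-competitive against an oblivious adversary. It makes at most n preemptions on n jobs.*

If the predictions never overestimate, the algorithm needs no parameter. Unlike Balance, however, it is not oblivious to two-sided errors. The constant C is large, and we do not optimize it.

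The deterministic bound is exact in two basic cases.

**Theorem 1.3 (Tightness for Deterministic Algorithms).** *In the semi-clairvoyant model with base µ, the optimal deterministic ratio is ⌈µ⌉ + 1. In the robust model with known µ > 1, it is at most ⌈µ²⌉ + 1, and hence equals 3 for 1 < µ ≤ √2.*

Thus an arbitrarily small error raises the deterministic ratio from 1 to 3, and knowing only ⌊log₂ p_j⌋ costs no more than that.

The analysis in [12] uses a knapsack-cover LP, whose integrality gap is shown there to lie between 2 and 11. We close this gap too.

**Theorem 1.4.** *The LP of [12] for unweighted total flow time has integrality gap exactly 2.*

**The Lower Bounds.** An offline schedule can keep all its remaining work in one long job, while the algorithm holds the same work in ⌈µ⌉ short ones. A deterministic algorithm can also be left with an older, almost finished job. We repeat these situations at decreasing time scales.

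**The Algorithm.** To approach the ratio µ, we cannot afford to round estimates to powers of two. But finer classes are costly too, since each may hold a preempted job that is almost finished. Our algorithm, Linger, refines a class only when it is crowded. It also *delays preemptions by a random time*, with longer delays for finer classes. At depth ℓ, a class has relative width about 4^{−ℓ}, holds up to 2^ℓ unstarted jobs, and tolerates a delay proportional to 2^ℓ job lengths. Rounding, delays, and almost finished jobs then each cost O(2^{−ℓ}) per class.

**The Analysis.** As in [12], we fix a time and consider the excess work among the jobs above each priority threshold. Integrating these inequalities gives the leading term µ. Where they have slack we get a negative term, and this pays for all but O(1) of the above costs per job of the optimum. One difficulty is that the set of preemptions still in effect depends on the random delays themselves. We handle it by considering only *critical* times, at which a preemption is certain to last.

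### 1.2 Related Work.

The semi-clairvoyant model is due to [6]. For base 2, a 13-competitive algorithm was given in [5] and improved in [1]. The exact deterministic ratio ⌈1/ε⌉ is known in the related ε-clairvoyant model [10]. Balance has been extended to estimates that arrive late [11] and to gradually revealed jobs [14]; those guarantees lose constant factors. Without estimates, the randomized ratio is Θ(log n) [15, 4] and the deterministic ratio is polynomial in n [15, 7].

We borrow several ideas. Memoryless sizes followed by a stream of small jobs appear in the lower bounds of [15, 2]. The volume invariant of Section 3 follows [16, 1], as does the idea from [1] of exchanging two jobs only when their order is certain. Random thresholds are used to avoid almost finished jobs in [13, 4]. Our stack of partial jobs follows [1, 12], and its two alternating job types are modeled on ZigZag [2].

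**Paper Outline:** Section 2 proves the lower bounds. As a warm-up, Section 3 gives the deterministic algorithm. Section 4 describes Linger, and Section 5 analyzes it. Section 6 determines the integrality gap.

### 1.3 Preliminaries and Notation.

Time is continuous, as in [1, 2], except in Section 6. A job is *alive* from its release until its completion, so the total flow time is the integral of the number of alive jobs. An alive job is *full* until it is started, and *partial* afterwards. We write p(S) for the total size of a set S of jobs, and u⁺ := max(u, 0). Randomized algorithms face an oblivious adversary.

Dividing all estimates by µ₁, we assume that

p̂_j ≤ p_j ≤ µ p̂_j.

This normalization is the only use Linger makes of µ₁. The algorithm of Section 3 uses only ratios of estimates, and is unaffected by it.

## 2 The Lower Bounds.

Fix an algorithm, which may idle. A *round* is a time interval together with a set of jobs released in it. It is an *(a, o)-round with error ε* if the following hold at its end:

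* the algorithm has at least a of the round's jobs alive, with probability at least 1 − ε;
* some schedule has at most o of them alive.

**Lemma 2.1 (Composition).** *Suppose that after any finite input, and for any ε, η > 0, we can append an (a, o)-round with error ε and length at most η, for some a ≥ max(1, Ro). Then the algorithm has competitive ratio at least R.*

*Proof.* Append n rounds, each with error ε/n. After each round, choose η > 0 such that, with probability at least 1 − ε/n, every alive job has remaining size at least η. Give the later rounds total length less than η.

Let A ≥ n be the sum of the values a. With probability at least 1 − 2ε, the algorithm ends the last round with A jobs of remaining size at least η′, for some fixed η′ > 0. We may take η′ to be a power of µ. Some schedule has at most A/R jobs alive at that time.

Now release M jobs of size and estimate η′, one every η′ time units. In the event above, the algorithm has at least A jobs alive throughout this stream. Its expected cost is thus at least (1 − 2ε)AMη′. The other schedule runs each stream job on arrival, and pays at most (A/R + 1)Mη′ plus a term independent of M. Taking M and n large and ε small proves the claim. ∎

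*Proof of Theorem 1.1.* Let m := ⌈µ⌉ ≥ 2, and fix v ∈ (m − 1, µ). Both rounds below have length bounded independently of the algorithm. We can therefore scale them in advance by a power of µ to be as short as needed.

**Randomized algorithms.** At the start of the round, which we call time 0, release k jobs with estimate 1. Their sizes are min(1 + X_j, v), where the X_j are independent exponential variables of mean θ. End the round at time t := Σ_j p_j − v. If some job has size v, a schedule can finish all the others by time t.

Run the algorithm without further arrivals, and let τ be the first time at which at most m − 1 of these jobs are alive. By memorylessness, given the history, each survivor has remaining size at most 1 plus an exponential variable of mean θ. By Markov's inequality, their total remaining size is less than v, except with probability (m − 1)θ/(v − m + 1). In that case τ > t, so at least m jobs are alive at time t.

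Choose θ small, and then k so large that a job of size v exists with probability close to 1. By averaging, some fixed vector of sizes gives an (m, 1)-round with error ε.

**Deterministic algorithms.** Let δ be a power of µ with (m + 1)δ < min(1, µ − 1). Release a job Y with estimate 1. If it receives less than one unit of processing in the first two time units, give it size 1. This is a (1, 0)-round.

Otherwise, as soon as Y has received one unit, release m *small* jobs with estimate δ. Let no job of the round finish. End the round as soon as

1. some small job g has received vδ processing, or
2. since the small jobs arrived, (m + 1)δ time has been spent idling or on other jobs.

Each job j has then received an amount e_j < µp̂_j. Set p_j := max(p̂_j, e_j + γ) for a sufficiently small γ > 0. These sizes are valid, and the algorithm has m + 1 jobs alive.

In case 1, the jobs other than g have remaining size at most (m − 1)δ + mγ < vδ. The time spent on g would have finished them all. In case 2, the small jobs have remaining size at most m(δ + γ) < (m + 1)δ, so the time spent away from them would have finished them all. Either way we have an (m + 1, 1)-round.

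Lemma 2.1 now gives both bounds. ∎

## 3 A Matching Deterministic Algorithm.

Let m := ⌈µ⌉ in the semi-clairvoyant model, and m := ⌈µ²⌉ in the robust model. The algorithm keeps the alive jobs in a sequence of *blocks*. Each block has a *head* and at most m full jobs, its *reserves*. A block with m reserves is *complete*, and all blocks except possibly the last are complete.

We run the head of the last block. When it finishes, any reserve of that block becomes the head. If there is none, the block disappears.

An arriving job is offered to the complete blocks in order. Suppose g is offered to a block whose reserve of smallest estimate is f. If p̂_g ≥ µp̂_f, then g replaces f, and f is passed on. Otherwise g is passed on. The job left at the end joins the last block if that block is incomplete, and otherwise becomes the head of a new block.

**Claim 3.1.** *The job passed on by a block is no larger than the job offered to it. It is also no larger than the total size of the block's reserves before the offer.*

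*Proof.* If f is passed on, then it was a reserve, and p_f ≤ µp̂_f ≤ p̂_g ≤ p_g. If g is passed on, then p̂_g < µp̂_f, which in the semi-clairvoyant model implies p̂_g ≤ p̂_f. In both models, p_g ≤ µp̂_g ≤ m p̂_f. ∎

*Proof of Theorem 1.3.* Let V_k be the remaining size of the first k blocks. Let V*_k be the sum of the k largest remaining sizes under SRPT. We show that V_k ≥ V*_k for all k, at all times.

Neither schedule idles, so they have the same total remaining size. The inequality therefore holds whenever there are at most k blocks. With more than k blocks, processing leaves V_k unchanged and cannot increase V*_k.

Suppose j arrives and there are more than k blocks afterwards. Then block k passed on some job g, and V_k becomes V_k + p_j − p_g. By Claim 3.1, this is at least max(V_k, V_{k−1} + p_j). The new value of V*_k is max(V*_k, V*_{k−1} + p_j), so the invariant is preserved.

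If SRPT has k jobs alive, the first k blocks must therefore contain all remaining work. The algorithm then has at most (m + 1)k jobs alive. Together with Theorem 1.1, this proves the theorem. ∎

## 4 A Nearly Matching Randomized Algorithm.

### 4.1 Placing the Jobs.

The *density* of job j is d_j := 1/p̂_j. We arrange densities in a forest. Its roots are the intervals [2^k, 2^{k+1}) for k ∈ ℤ, and each node is split into four equal children. A node x has depth ℓ(x) and left endpoint a_x. Its width lies between 4^{−ℓ(x)}a_x/2 and 4^{−ℓ(x)}a_x.

Let ≺ be the order of a preorder traversal: parents come before children, and left comes before right. Thus x ≺ y implies a_x ≤ a_y. Later nodes have higher priority.

A node x is *saturated* if it holds 2^{ℓ(x)} full jobs. An arriving job j is placed permanently at the shallowest unsaturated node x(j) containing d_j. We write a_j := a_{x(j)}, so that d_j/2 < a_j ≤ d_j.

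A node is *open* if it is a root or its parent is saturated. Let U_x be the set of jobs placed at nodes y ⪰ x. We call x *busy* if some job of U_x is alive.

### 4.2 The Algorithm Linger.

The partial jobs form a stack. The running job is on top, and each of the others is *parked* at some node.

Suppose some job is alive and none is running. If the top job of the stack is parked at a node that is not busy, we resume it. Otherwise we start a full job from the last node that has one, and push it on the stack. The new job is *eager* if an odd number of jobs are parked at roots at that moment.

The running job j is preempted by two rules.

**(R1)** If j is eager and the first root after x(j) is busy, park j at that root immediately.

**(R2)** Each node x has an independent Poisson clock of rate

r_x := 48 · 2^{−ℓ(x)} a_x.

The clock is *active* if x ≻ x(j), x is busy, and x is either a root or an open node in the tree of j. When an active clock rings, park j at its node.

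Simultaneous events are handled one at a time, completions first, and the rules are applied after each. Every preemption is followed by the start of a full job, so there are at most n preemptions.

## 5 The Analysis of Linger.

Fix an instance and a time t⋆. Let H be the set of jobs alive at t⋆ in an optimal schedule, and let N be the number alive under Linger. We show that E[N] ≤ (µ + C)|H|. Since Linger never idles, we may assume H ≠ ∅.

### 5.1 Properties of Linger.

**Claim 5.1.**

1. *If j is parked at x and j′ lies above j in the stack, then x(j) ≺ x ⪯ x(j′). In particular, at most one job is parked at each node.*
2. *During a busy period of x, no job outside U_x is started, and at most one job outside U_x is processed.*
3. *Every node holding an alive job is open. Hence all ancestors of an open node are open.*

*Proof.* (1) Use induction over starts. When a job is started on a nonempty stack, the top job is parked at a busy node x. All partial jobs were placed before x, so U_x contains a full job, and the new job is in U_x.

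(2) Suppose a job outside U_x is started. Then U_x has no full job by the starting rule, and no partial job by (1). So x is not busy. Next, let j be the highest job outside U_x in the stack when the busy period begins. The jobs below j are parked at nodes ⪯ x(j) ≺ x. These nodes stay busy, so none of those jobs is resumed.

(3) When a job was placed at a non-root x, the parent of x was saturated. By (2), it remains saturated while the job is alive. ∎

### 5.2 Critical Times and the Excess.

Whether an arriving job is placed outside U_x, and where, depends only on the numbers of full jobs at nodes ≺ x. By Claim 5.1(2), during a busy period of x these numbers change only through arrivals. So, for as long as the period lasts, these placements do not depend on any scheduling decision.

Call t ≤ t⋆ *critical for x* if x is busy at t, and this busy period would last through t⋆ even if only jobs of U_x were processed after t. Since the instance is fixed, we have three facts.

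* The history up to t determines whether t is critical.
* If t is critical, the actual busy period lasts through t⋆.
* If t is critical, the history up to t determines whether x is open at t⋆.

The *lag* λ_x is the total length of the critical times for x at which a job outside U_x runs. Let q_j be the remaining size of j at t⋆ under Linger. From now on, we consider only jobs released by t⋆.

**Lemma 5.2 (Excess Lemma).** *For every node x, Σ_{j∈U_x} q_j ≤ p(H ∩ U_x) + λ_x.*

*Proof.* We may assume that x is busy at t⋆. Let σ be the start of this busy period. For s ∈ [σ, t⋆], let e(s) be the total size of the jobs of U_x released in [s, t⋆], minus t⋆ − s. The optimum finishes those of them that are not in H, so e* := max_s e(s) ≤ p(H ∩ U_x).

Let L(t) be the time spent outside U_x during [σ, t]. Then Σ_{j∈U_x} q_j = e(σ) + L(t⋆). If only jobs of U_x were processed after t, their remaining size just before a time s > t would be e(σ) − e(s) + L(t). Hence every t with L(t) > e* − e(σ) is critical. It follows that λ_x ≥ L(t⋆) − e* + e(σ), which gives the claim. ∎

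Let g_x be the probability that x is open at t⋆. Let π_x be the probability that a job is parked at x at t⋆.

**Lemma 5.3 (Random Delays).**

*(a) If x is a root, then E[λ_x] ≤ π_x/(48a_x).*

*(b) If x is not a root, then E[λ_x · 1(x is open at t⋆)] ≤ 2^{ℓ(x)} g_x/(16a_x).*

*(c) For any x and s > 0, the probability that at time t⋆ a job with q_j < s is parked at x by (R2) is at most s r_x g_x.*

*Proof.* We use a standard property of Poisson clocks. Suppose the clock of y is active on a random set T of times, and membership of t in T is determined by the history up to t. Then the expected number of its rings in T is r_y E[|T|].

(a) Whenever a job outside U_x runs at a critical time, the clock of x is active. A ring parks that job at x until t⋆. By Claim 5.1(2) there is at most one such ring, so r_x E[λ_x] ≤ π_x.

(b) Let T be the set of critical times at which a job outside U_x runs, if x is open at t⋆, and let T be empty otherwise. Membership in T is determined by the history. Only one job j runs during T. For t ∈ T, define a node y(t) as follows. If j lies in an earlier tree than x, let y(t) be the root of x's tree. Otherwise, let y(t) be the first open node ⪰ x. In both cases y(t) is busy, by Claim 5.1(3), and its clock is active.

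In the second case, y(t) is either x or the next sibling of a proper ancestor of x, where we regard the roots as siblings. So it is a root or its parent precedes x. It therefore stays open until t⋆, and y(t) can only decrease over time.

Suppose the clock of y rings at a time t ∈ T with y(t) = y. Then j stays parked until y is no longer busy. Since x remains busy, this requires an alive job at a node w with x ⪯ w ≺ y. At that point y(·) has dropped below y for good. So each value y has at most one such ring, and contributes at most g_x/r_y to E[|T|].

The possible values are the root of x's tree, and at most one node ⪰ x of each depth 0, …, ℓ(x). Hence

E[|T|] ≤ (g_x/(48a_x)) · (2 + 2^{ℓ(x)+1} − 1) ≤ 2^{ℓ(x)} g_x/(16a_x).

(c) Suppose j is parked at x from time t through t⋆. Then x stayed busy while only jobs of U_x ran, so t was critical. Consider the critical times at which the clock of x is active and the running job has remaining size less than s. By Claim 5.1(2), their total length is at most s. If any such time exists, then x is open at that time and hence at t⋆. So the expected number of rings at these times is at most s r_x g_x. ∎

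### 5.3 Counting the Alive Jobs.

All states now refer to time t⋆. For z > 0, define

F(z) := Σ_{j alive, a_j > z} q_j − Σ_{h∈H, a_h > z} p_h.

Then ∫F = Σ_j q_j a_j − Σ_{h∈H} p_h a_h, and p_h a_h ≤ p_h/p̂_h ≤ µ. Therefore

N ≤ µ|H| + D + ∫F⁺ − S,  (5.1)

where D := Σ_{j alive}(1 − q_j a_j)⁺ is the *deficit* and S := ∫(−F)⁺ is the *slack*.

We bound the error terms by two quantities. Let P be the number of jobs parked at roots, and let Z := Σ_{x saturated} 2^{−ℓ(x)}. Each saturated node has four children, so

Σ_{x root} π_x = E[P] and Σ_{x not a root} 2^{−ℓ(x)} g_x = 2E[Z].  (5.2)

**Lemma 5.4.** *E[D + ∫F⁺] ≤ 1 + 2E[P] + 196E[Z].*

*Proof.* A full job at x has q_j a_j ≥ a_x/d_j ≥ 1 − 4^{−ℓ(x)}. So the full jobs at x contribute at most 2^{−ℓ(x)} to D. A root with a full job is saturated, and any other node with one is open. Hence all full jobs together contribute at most 3Z.

The running job and the jobs parked at roots contribute at most 1 + P. A job parked at a non-root x lies in the same tree as x, so it contributes only if q_j < 2/a_x. By Lemma 5.3(c), this has probability at most 96 · 2^{−ℓ(x)} g_x. By (5.2), these jobs contribute at most 192E[Z] in expectation.

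For z > 0, let x be the first open node with a_x > z. The alive jobs with a_j > z all lie in U_x, and every h ∈ H ∩ U_x has a_h > z. So Lemma 5.2 gives F(z) ≤ λ_x.

The values z that lead to a given x form a set of length at most 4^{−ℓ(x)}a_x. Indeed, a first child is never chosen, and any other open node has an open previous sibling. Lemma 5.3(a,b) and (5.2) now give E[∫F⁺] ≤ E[P]/48 + E[Z]/8. ∎

Call a saturated node x *punctual* if λ_x ≤ 2^{ℓ(x)}/(4a_x). Let Z′ := Σ_{x punctual} 2^{−ℓ(x)}.

**Claim 5.5.** *E[Z] ≤ 2E[Z′] + E[P]/6.*

*Proof.* Apply Markov's inequality to Lemma 5.3(a,b). A node x is saturated but not punctual with probability at most π_x/12 if it is a root, and at most g_x/4 otherwise. By (5.2), E[Z − Z′] ≤ E[P]/12 + E[Z]/2. ∎

### 5.4 Lower Bounds on the Slack.

The points a_h for h ∈ H cut (0, ∞) into at most |H| + 1 open intervals, which we call *gaps*. Suppose a_x and z ≥ a_x lie in the same gap. Then every job with a_j > z is in U_x, and every h ∈ H ∩ U_x has a_h > z. Lemma 5.2 gives

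−F(z) ≥ Σ_{j∈U_x, a_j ≤ z} q_j − λ_x.  (5.3)

We use this to show that the slack pays for any constant multiple of Z′ and of P. Fix an integer K ≥ 1.

**Lemma 5.6.** *K Z′ ≤ S + O(K²)|H|.*

*Proof.* Fix a gap with right endpoint b. For z in the gap, consider the punctual nodes whose left endpoints lie in the gap and are at most z. Each such node x holds full jobs of total size at least 2^{ℓ(x)}/(2a_x). If there are any such nodes, applying (5.3) to the first of them gives

−F(z) ≥ Σ_x 2^{ℓ(x)}/(4a_x),

where the sum is over all these nodes. Since F(z) = 0 for large z, the unbounded gap has no punctual node. In a bounded gap, integrating shows that each punctual node x contributes at least 2^{ℓ(x)}(b − a_x)/(4a_x) to S.

Suppose x is followed by at least 8K nodes of the same depth with left endpoints in the gap. Then b − a_x ≥ 4K · 4^{−ℓ(x)}a_x, so x contributes at least K2^{−ℓ(x)}.

At each depth, this leaves out at most 8K nodes per bounded gap, and at most |H| nodes whose left endpoint equals some a_h. These add at most 2(8K + 1)|H| to Z′. ∎

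**Lemma 5.7.** *K E[P] ≤ E[S] + O(K²)|H|.*

*Proof.* List the jobs parked at roots from the bottom of the stack upwards. By Claim 5.1(1), they lie in distinct trees, in increasing order. The stack below a job does not change while that job is alive, so the list alternates between non-eager and eager jobs. The non-eager ones were parked by (R2).

An eager job is never started or resumed while the next root x is busy. So if it is parked at a root, that root is x, and the job was parked when the current busy period of x began. Hence λ_x = 0.

At most |H| jobs in the list have a_j equal to some a_h. Fix a gap, and let j₁, …, j_m be the listed jobs with a_j in the gap. Suppose m > 5. One of j₁ and j₂ is eager. It is parked at a root x ⪯ x(j₃) with a_x in the gap and λ_x = 0. By (5.3), for every z ≥ a_x in the gap,

−F(z) ≥ Σ_{i ≥ 3 : a_{j_i} ≤ z} q_{j_i}.

In particular the gap is bounded. Its right endpoint is b = a_h for some h ∈ H.

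For 3 ≤ i ≤ m − 2, the job j_i lies at least two trees before j_m, so a_{j_i} ≤ b/2. It thus contributes at least q_{j_i}b/2 ≥ q_{j_i}d_h/4 to S. At least (m − 5)/2 of these jobs are non-eager, and each is parked at a root y with a_y ≤ d_h.

Let B_h count the roots y with a_y ≤ d_h at which a job with q_j < 8K/d_h is parked by (R2). The gap contributes at least

2K((m − 5)/2 − B_h) = K(m − 5 − 2B_h)

to S. Since d_h is not random, Lemma 5.3(c) gives

E[B_h] ≤ (8K/d_h) Σ_{y root, a_y ≤ d_h} 48a_y ≤ 768K.

Summing over the gaps proves the lemma. ∎

### 5.5 Putting it Together.

*Proof of Theorem 1.2.* By (5.1), Lemma 5.4, and Claim 5.5,

E[N] ≤ µ|H| + 1 + 400E[Z′ + P] − E[S].

Averaging Lemmas 5.6 and 5.7 with K = 800 gives 400E[Z′ + P] ≤ E[S] + O(|H|). Hence E[N] ≤ (µ + C)|H| for an absolute constant C. Integrating over t⋆ completes the proof. ∎

## 6 The Integrality Gap.

In this section, sizes and times are integers. For a set S of jobs released by time t, its *excess* is e(S) := (p(S) − t + min_{j∈S} rel_j)⁺, where rel_j is the release time of j. The LP of [12] is the sum, over all t, of the independent programs

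min Σ_j x_j subject to Σ_{j∈S} min(p_j, e(S)) x_j ≥ e(S) for all S, and x ≥ 0.

The dual maximizes Σ_S e(S)y_S subject to y ≥ 0 and Σ_{S∋j} min(p_j, e(S)) y_S ≤ 1 for all j.

*Proof of Theorem 1.4.* **Upper bound.** Let q₁ ≤ … ≤ q_n be the remaining sizes under SRPT at time t, and let q_{n+1} := ∞. For each i ≤ n there is a set S_i of jobs of size at most q_{i+1} with

e_i := e(S_i) ≥ q₁ + … + q_i.

For i < n this is [12, Lemma 3.1], applied to the (i + 1)-st job. For i = n, take all jobs of the current busy period.

Choose y_n, …, y₁ in this order so that

Σ_{k ≥ i} min(q_{i+1}, e_k) y_k = 1 for every i.  (6.1)

Each y_i is nonnegative: since q_{i+1} ≤ q_{i+2}, the terms with k > i sum to at most 1. Give S_i the dual value y_i, adding values if sets coincide. If i is the first index with j ∈ S_i, then p_j ≤ q_{i+1}, so (6.1) implies the dual constraint of j.

We now sum (6.1) over i, as in the usual analysis of knapsack covering [8, 9]:

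n ≤ Σ_k (q₂ + … + q_k + e_k) y_k ≤ 2 Σ_k e_k y_k.

Summing over t shows that the gap is at most 2.

**Lower bound.** For completeness, we verify the example of [12, Theorem 7.1], raising one more variable to 1. For 0 ≤ l < k, job α_l has size 2^{k−l} and release time 2^k − 2^{k−l}. For 0 ≤ i < T, a unit job β_i is released at time 2^k − 1 + i.

At time t = 2^k − 1 + i with 1 ≤ i < T, SRPT has k + 1 jobs alive. Set x = 1/2 on every α_l, set x = 1 on β_{i−1} and β_i, and set x = 0 elsewhere. This costs k/2 + 2.

A set of unit jobs has excess at most 1, and contains β_i if its excess is positive. So its constraint holds. Now suppose the earliest job of S is α_l. Let u ≤ 2^{k−l} be the total size of the other jobs of S with x_j > 0. Then

p(S) − (t − rel_{α_l}) ≤ (2^{k−l} + u + i − 1) − (2^{k−l} − 1 + i) = u,

so e(S) ≤ u. Thus α_l contributes e(S)/2 to the constraint, and the other jobs contribute at least e(S)/2.

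At all other times, use SRPT's integral solution, whose total cost at those times is independent of T. The ratio tends to (k + 1)/(k/2 + 2) as T grows, and this tends to 2 as k grows. ∎

## 7 Summary and Closing Remarks.

When the overestimation factor is known, the optimal randomized ratio for robust flow time lies between ⌈µ⌉ and µ + O(1). In that setting, the O(µ) guarantee of [12] can therefore be improved to leading constant 1, and no further. We also found the exact deterministic ratio for semi-clairvoyant scheduling and for known distortion 1 < µ ≤ √2, and the exact gap of the covering LP.

Linger uses µ₁ to convert estimates into a unit of time for its clocks. Can the ratio µ + O(1) be achieved with no knowledge of either error factor? And does the optimal randomized ratio tend to our lower bound of 2 as µ decreases to 1?
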